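# Statistical Validity When Rounds of Adaptivity Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork, Feldman, Hardt, Pitassi, Reingold and Roth showed that $m$ statistical queries issued in $r$ rounds of adaptivity can be answered to tolerance $\tau$ from $O(r\log m/\tau^2)$ samples, even if the oracle is not told where the rounds begin. Their rounds follow one another in time. A shared dataset, however, serves many studies at once, and the rounds of different studies overlap.

We ask what this overlap costs. Suppose first that any number of anonymous analysts each use $r$ rounds and see only their own answers. We give an efficient oracle that uses $n=O(r\min\{r,\log m\}^2\log m/\tau^2)$ samples. For $m\ge\mathrm{poly}(r/\tau)$, we prove that this is optimal within a factor $O(\log^2 n)$. Suppose next that the analysts may read each other's answers, and that every chain of dependent queries has length at most $r$. In the same range of $m$, the sample complexity is then $\Theta(r^3\log m/\tau^2)$. Both lower bounds hold for arbitrary randomized, stateful, computationally unbounded oracles.

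## 1 Introduction

An analyst who chooses questions after seeing earlier answers can overfit a dataset. Dwork et al. [DFH+15] formalized this problem and showed that differential privacy limits the damage. For an unrestricted analyst and high-dimensional data, the protection has a ceiling: $n$ samples support only about $n^2$ queries [HU14, SU15].

Many analyses ask a large number of questions but change course only a few times. For these, the EffectiveRounds algorithm [DFH+15, Theorem 3 and Section 5.3] does much better. It answers $m$ queries arriving in $r$ consecutive batches from $O(r\log m/\tau^2)$ samples, in any dimension. It does not need to be told the batch boundaries, because it detects overfitting and then moves to fresh data.

Consider offering this algorithm as a public service. One study is in its fifth round while another is in its second, and a third has just started. Each study has few rounds, but the merged stream may have nearly as many rounds as queries. Every new study can force the algorithm to discard more data. The guarantee for few rounds is lost, and the remaining dimension-free guarantees grow polynomially with the number of queries or of studies.

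Does limited adaptivity still help when the rounds overlap and are not announced? We show that it does, and that exponentially many queries can still be answered. We also show that the original bound cannot be recovered.

### 1.1 Problem Definition

An *oracle* holds $n$ independent samples from an unknown distribution $\mathcal P$ on a finite universe $\mathcal X$. At each time $t\in[m]$ it receives a query $\phi_t:\mathcal X\to[0,1]$. It must return an answer $a_t$ within $\tau$ of $\mathcal P[\phi_t]=\mathbb E_{x\sim\mathcal P}[\phi_t(x)]$.

Each query has an owner and a round number in $[r]$. This schedule is chosen independently of the data and is hidden from the oracle. We consider two rules for what a query may depend on.

* **Concurrent analysts.** Each owner goes through her rounds in order, and uses only the answers to her own earlier rounds. The number of owners is unrestricted.
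* **Bounded depth.** A query may use every previous answer with a smaller round number, whoever asked for it. Equivalently, the dependencies among queries form an acyclic graph with at most $r$ vertices on every directed path.

The first rule describes independent studies. The second includes the first, and also describes studies that build on each other's published results.

Both problems are easy if the schedule is announced. Given round numbers, the oracle can reserve a separate part of the sample for each round. Given the owners in the first model, it can run one copy of EffectiveRounds per owner on the same sample and take a union bound. In either case $O(r\log m/\tau^2)$ samples suffice.

### 1.2 Our Results

Our first result is an oracle for concurrent analysts whose sample size is linear in $r$ and independent of the number of analysts.

**Theorem 1 (Informal).** *An efficient oracle answers $m$ queries from concurrent $r$-round analysts using*
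$$n=O\left(\frac{r\cdot\min\{r,\log m\}^2\cdot\log m}{\tau^2}\right)$$
*samples.*

The additional squared factor is essentially necessary.

**Theorem 2 (Informal).** *For $r\ge2$ and $m\ge\mathrm{poly}(r/\tau)$, every oracle for concurrent $r$-round analysts needs*
$$n=\Omega\left(\frac{r\log m}{\tau^2}\cdot\min\left\{r,\ \frac{\log m}{\log((r/\tau)\log m)}\right\}^2\right).$$

These bounds differ by $O(\log^2 n)$ in general. They agree up to a constant once $\log m\ge r\log(r/\tau)$. Taking $m=2^r$ shows that no bound of the form $O(r(\log m)^{3-\epsilon}/\tau^2)$ is possible.

When analysts can read each other's answers, the dependence on $r$ is cubic already for polynomially many queries.

**Theorem 3 (Informal).** *Fix $\gamma>0$. For $r\ge2$ and $m\ge(r^6/\tau^2)^{1+\gamma}$, the sample complexity of answering $m$ queries of depth $r$ is*
$$\Theta\left(\frac{r^3\log m}{\tau^2}\right).$$
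*For all $m$, it equals $\min\{r^3/\tau^2,\ \sqrt m/\tau+1/\tau^2\}$ up to factors polylogarithmic in $m/\tau$.*

The second term in the minimum is the complexity of unrestricted adaptivity [SU15, GLL+26]. At constant tolerance, our proof shows that $\tilde O(n^2)$ queries of depth only $O(n^{1/3})$ defeat every oracle with $n$ samples. This strengthens the information-theoretic attack of [SU15], up to logarithmic factors in the number of queries. The exponent $1/3$ is optimal.

Formal statements appear in Sections 3 and 4. Our lower bounds use universes of dimension about $m$. Some growth of the dimension is necessary, by the upper bounds for small universes in [DFH+15].

### 1.3 Overview of Techniques

Both of our oracles pass a query through a sequence of estimates. Each estimate may correct the running answer, but it tolerates a slightly larger disagreement than its predecessor did. If all estimates from position $d$ onward are accurate, those after position $d$ have no effect on the output. Thus a query reveals nothing beyond the first estimate that its owner has not yet seen, although the oracle does not know which estimate that is. A sequence of length $L$ requires accuracy about $\tau/L$, which multiplies the size of each data block by $L^2$. Taking $L=r$ gives the cubic upper bound.

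For concurrent analysts, we place the estimates on a binary tree over time and use the path from the root to the current moment. An analyst's rounds occupy disjoint intervals of time. This lets us show that she sees fewer than $2r$ nodes in total. All nodes can therefore draw their data from a small common pool, most of which is unknown to any one analyst.

The lower bounds use fingerprinting. The attack raises the mean of a random query in steps of size $\eta$. At each step it identifies the sample points that influence the answer and holds their means fixed, so that the oracle does not notice the increase. Identifying these points one at a time would take too many rounds. We instead simulate holding a set $B$ fixed by reweighting answers to unchanged queries, at a cost of $e^{O(|B|\eta^2)}$ in variance. To resist, the oracle must reveal about $\log m/\eta^2$ points in a typical round.

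A stateful oracle can also change which points it uses. For bounded depth, we defeat this by running all the steps simultaneously. For concurrent analysts, we use nested time intervals, which leave room for about $\log m/\log n$ steps.

### 1.4 Related Work

The closest work is the EffectiveRounds theorem of [DFH+15]. Liu et al. [LQG+24] measure the adaptivity of a program by the length of its dependency chains, and develop a static analysis that bounds this quantity. Zrnic and Hardt [ZH19] study other restrictions on the analyst. We are not aware of earlier sample complexity bounds for hidden, overlapping rounds.

For unrestricted adaptivity, the bounds of [DFH+15] were improved by Bassily et al. [BNS+16] and by Gribelyuk et al. [GLL+26]. The latter also use a hierarchy of blocks that check their neighbors, with differentially private comparisons. Concurrent composition of differential privacy [VW21] concerns separate mechanisms, each of which knows its own session. Dwork, Naor and Vadhan [DNV12] study the role of state when one private mechanism serves many analysts.

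We borrow several ideas. The comparison of an ordered family of estimates is in the spirit of Lepski's method [Lep90]. Medians of block estimates were used for adaptive queries in [FS17], and trees over time are standard in continual observation [DNPR10, CSS11]. Our attacks use the encryption reduction of [HU14, SU15], the fingerprinting scores and derivative identity of [Tar08, SU15], and the random thresholds of replicable algorithms [ILPS22]. Nested schedules come from concurrent zero knowledge [DNS98, CKPR01].

## 2 Preliminaries

A *strategy* describes all the analysts together. Its coins $\omega$ are independent of the sample and of the oracle's coins. They determine an owner $o(t)$ and a round $\rho(t)\in[r]$ for every $t\in[m]$.

**Definition 4.** A strategy has *depth $r$* if each $\phi_t$ is a function of $\omega$ and the answers $a_s$ with $s<t$ and $\rho(s)<\rho(t)$. It is *concurrent $r$-round* if, in addition, only answers with $o(s)=o(t)$ are used, and $\rho$ is nondecreasing along the queries of each owner.

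With one owner, the concurrent model is that of [DFH+15], whose parameter counts the boundaries between batches and so equals our $r-1$. Shared coins are only a convenience: against a given oracle they can be fixed by averaging. We assume $m\ge2$ and $r\le m$, since at most $m$ rounds are nonempty.

Let $n_{\rm dep}(r,m,\tau)$ be the least $n$ with the following property. On every finite universe, some oracle with $n$ samples answers all $m$ queries within $\tau$ with probability at least $9/10$, for every $\mathcal P$ and every strategy of depth $r$. Define $n_{\rm con}(r,m,\tau)$ in the same way for concurrent strategies. Then $n_{\rm con}\le n_{\rm dep}$.

We use Hoeffding's inequality in the following form. If $Z_1,Z_2,\dots$ are finitely many independent variables with $Z_i$ in an interval of length $\ell_i$, then for $a>0$,
$$\Pr\Big[\sum_i(Z_i-\mathbb EZ_i)\ge a\Big]\le\exp\Big(-2a^2\Big/\sum_i\ell_i^2\Big).$$

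The following result is needed only for the last sentence of Theorem 3.

**Theorem 5** ([GLL+26, Theorem 1.2]). *On any finite universe, $(\sqrt m/\tau+1/\tau^2)\cdot\mathrm{polylog}(2m/(\tau\beta))$ samples suffice to answer $m$ arbitrary adaptive queries within $\tau$, simultaneously with probability at least $1-\beta$.*

## 3 Answering Queries with a Cascade

Fix $\eta>0$. The *cascade* of real numbers $e_1,\dots,e_L$ is the sequence $b_1,\dots,b_L$ defined as follows. Set $b_1=e_1$. For $j>1$, let $b_j$ be the point nearest to $b_{j-1}$ in the interval
$$[\,e_j-2(j-1)\eta,\ e_j+2(j-1)\eta\,].$$
Note that $b_d$ depends only on $e_1,\dots,e_d$.

**Lemma 6.** *Let $d\in[L]$. If $|e_j-p|\le\eta$ for every $j\ge d$, then $b_L=b_d$ and $|b_d-p|\le(2d-1)\eta$.*

*Proof.* The error bound follows from $|b_d-e_d|\le2(d-1)\eta$. For $j>d$ it gives $|b_d-e_j|\le2d\eta\le2(j-1)\eta$. So $b_d$ lies in every later interval and is never moved. ∎

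### 3.1 The simpler case of bounded depth

**Theorem 7.** *Let $\tau,\beta\in(0,1)$. There is an efficient oracle that uses $r\lceil2r^2\ln(2mr/\beta)/\tau^2\rceil$ samples and, with probability at least $1-\beta$, answers all queries of any depth-$r$ strategy within $\tau$.*

*Proof.* Split the sample into equal blocks $S_1,\dots,S_r$ and set $\eta=\tau/(2r)$. Given a query, let $e_j$ be its average on $S_j$, and return the last term $b_r$ of the cascade.

For the analysis, fix $\omega$ and consider a *truncated execution*, in which query $t$ receives $b_{\rho(t)}$ instead. By induction on $t$, in this execution $\phi_t$ is a function of $S_1,\dots,S_{\rho(t)-1}$, and $a_t$ is a function of $S_1,\dots,S_{\rho(t)}$. Hence $\phi_t$ is independent of $S_j$ for every $j\ge\rho(t)$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ all the corresponding estimates are within $\eta$ of their expectations.

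On this event, Lemma 6 gives $b_r=b_{\rho(t)}$ at every step, with error at most $\tau$. A second induction on $t$ shows that the real execution on the same sample coincides with the truncated one. ∎

### 3.2 Extension to concurrent analysts

Consider the complete binary tree with leaves $1,\dots,2^{\lceil\log_2m\rceil}$. We identify a node with the interval of leaves below it, and place the root at level 1. The *path of $t$* runs from the root to leaf $t$.

> **Algorithm TreeCascade**
>
> **Parameters:** $L=\min\{r,\lceil\log_2m\rceil+1\}$, $\eta=\tau/(2L)$, and the least odd integer $g\ge2\log_2(mL/\beta)$.
>
> **Input:** A sample divided into $33rg$ blocks of size $\lceil4/\eta^2\rceil$.
>
> **Initialization:** Independently label each node with a uniformly random set of $g$ blocks. A label can be drawn when it is first needed.
>
> **Query stage:** On receiving $\phi_t$:
> 1. For $j\in[L]$, take the node at level $j$ on the path of $t$. Let $e_j$ be the median of the averages of $\phi_t$ on its $g$ blocks.
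> 2. Return the last term $b_L$ of the cascade of $e_1,\dots,e_L$.

Fix the schedule and one analyst. We define the set $E_j$ of nodes *exposed* to her before round $j$. Let $E_1=\emptyset$. To obtain $E_{j+1}$ from $E_j$, add the first node outside $E_j$ on the path of each of her round-$j$ queries. For such a query $t$, let $d(t)$ be the level of this node.

**Lemma 8.** *These objects are well defined. Each $E_j$ is closed under taking ancestors, every query has $d(t)\le L$, and $|E_j|<2r$ for $j\le r$.*

*Proof.* Leaf $t$ lies on no other query's path, so it is outside $E_{\rho(t)}$. Thus $d(t)$ exists and is at most $\lceil\log_2m\rceil+1$. Every node added to $E_j$ is the root or a child of a node in $E_j$. This gives closure under ancestors, and by induction it gives $d(t)\le\rho(t)\le r$.

Call a node a *frontier node* of $E_j$ if it is outside $E_j$ and all its proper ancestors are inside. Frontier nodes are disjoint intervals. Let $t_j$ be the time of the analyst's last query before round $j$, or 0 if there is none. Let $f_j$ count the frontier nodes of $E_j$ that contain a time greater than $t_j$.

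Suppose round $j$ exposes $k_j$ nodes. All of them are counted by $f_j$, because her round-$j$ queries come after $t_j$. They leave the frontier and are replaced by their children. Each of them contains a time at most $t_{j+1}$, so by disjointness at most one also contains a later time. Only the children of that node can contribute to $f_{j+1}$. Therefore
$$f_{j+1}\le f_j-k_j+2.$$
Since $f_1=1$ and $f_j\ge0$, summing gives $|E_j|\le2(j-1)+1$. ∎

**Theorem 9.** *Let $\tau,\beta\in(0,1)$. TreeCascade uses $O(r\min\{r,\log m\}^2\log(m/\beta)/\tau^2)$ samples. With probability at least $1-\beta$, it answers all queries of any concurrent $r$-round strategy within $\tau$.*

*Proof.* Fix $\omega$, which fixes the exposed sets of all analysts. Consider the truncated execution in which query $t$ receives $b_{d(t)}$. By induction on the rounds of its owner, $\phi_t$ is determined by the labels of the nodes in her set $E_{\rho(t)}$ and by the contents of the blocks in those labels.

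Fix $t$ and condition on this information. It involves at most $2rg$ blocks, which we call *known*. The other blocks remain independent samples from $\mathcal P$, and the other labels remain uniform and independent.

Take a node at a level $j\in[d(t),L]$ on the path of $t$. By Lemma 8 it is outside $E_{\rho(t)}$. Reveal its blocks one at a time, in random order. Call a block *bad* if it is known or if its average differs from $\mathcal P[\phi_t]$ by more than $\eta$. Given the previous draws, the next block is known with probability at most $2rg/(33rg-g)\le1/16$. If it is not known, its average has variance at most $\eta^2/16$, so it is bad with probability at most $1/16$ by Chebyshev's inequality. Each draw is therefore bad with conditional probability at most $1/8$.

The median has error greater than $\eta$ only if most of the draws are bad. This has probability at most
$$2^g\cdot8^{-g/2}=2^{-g/2}\le\frac{\beta}{mL}.$$
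Take a union bound over $t$ and $j$. With probability at least $1-\beta$, Lemma 6 applies at every step with $d=d(t)$. As in Theorem 7, the real and truncated executions then coincide, and every error is at most $(2L-1)\eta\le\tau$. ∎

## 4 Lower Bounds

Throughout this section, $r\ge2$ and $0<\tau\le1/24$. We let $n$ be the sample complexity of the model under consideration, and set
$$N=\lceil8n+2\ln(100m)/\tau^2\rceil.$$
Each attack has an integer parameter $k\ge1$ and a step size $\eta=8\tau/k$.

### 4.1 Fingerprinting with reweighted scores

We begin with the reduction of [HU14, SU15], which prevents the oracle from evaluating a query outside its sample. For $x\in\{\pm1\}^N$, write $\bar x$ for the average of its coordinates.

**Lemma 10.** *There is a randomized responder that chooses a set $I\subseteq[N]$ with $|I|\le n$, receives vectors $x_t\in\{\pm1\}^N$, and returns signs $y_t$, such that:*

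1. *$y_t$ depends only on the responder's coins and on the restrictions of $x_1,\dots,x_t$ to $I$.*
2. *Against any strategy in the model, with probability at least $9/10$ we have $y_t=\mathrm{sign}(\bar x_t)$ for every $t$ with $|\bar x_t|>2\tau$.*

*Proof.* Take an accurate oracle for the universe $[N]\times\{\pm1\}^m$. Choose independent uniform pads $\kappa_1,\dots,\kappa_N\in\{\pm1\}^m$, and let $\mathcal P$ be uniform on the pairs $(i,\kappa_i)$. Encode $x_t$ as the query
$$\phi_t(i,\pi)=\frac{1+x_{t,i}\,\kappa_{i,t}\,\pi_t}{2},$$
so that $\mathcal P[\phi_t]=(1+\bar x_t)/2$. Put $y_t=1$ if $a_t>1/2$, and $y_t=-1$ otherwise. For each choice of pads the encoded strategy belongs to the same model, which gives the second property.

Let $I$ be the set of indices in the sample. For $i\notin I$, the bit $\kappa_{i,t}$ enters the oracle's view only through $x_{t,i}\kappa_{i,t}$, which is a fresh uniform sign. The responder can generate these signs itself without changing the joint distribution of the vectors and the answers. This gives the first property. ∎

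The *past* at time $t$ consists of all the responder's coins and everything that happened before $t$. We regard the attack's coins as tossed when first needed. Given the past, $y_t=f_t(x_t)$ for a function $f_t$ that depends only on the coordinates in $I$.

A *configuration* $c$ consists of a *frozen set* $K\subseteq[N]$ and a mean vector $\mu$ that takes a common *free value* $p$ outside $K$. The initial configuration $c_{\rm init}$ has $K=\emptyset$ and $p=-4\tau$. We use two operations.

* To *freeze* a set $B$ is to add it to $K$, leaving $\mu$ unchanged.
* To *raise* is to increase every unfrozen coordinate of $\mu$ by $\eta$.

We write $c^B$ for the result of freezing $B$ and then raising. No configuration in our attacks is raised more than $k$ times, so its means lie in $[-4\tau,4\tau]$.

A *draw* from $c$ is a vector of independent signs with means $\mu$. Let $F_t(c)$ be the expectation of $f_t$ on such a draw. A *low test* is a draw from $c_{\rm init}$, and its correct answer is $-1$. A *high test* is a draw from a configuration with $p=4\tau$ and $|K|\le n$, and its correct answer is $+1$.

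Since $N\ge8n$, a high test has $\mathbb E\bar x\ge3\tau$. A low test has $\mathbb E\bar x=-4\tau$. Hoeffding's inequality therefore gives
$$\Pr[\text{some high test has }\bar x\le2\tau\text{ or some low test has }\bar x\ge-2\tau]\le me^{-N\tau^2/2}\le0.01.\tag{1}$$

A *probe* of $c$ chooses $q$ uniformly in $[p,p+\eta]$. It then draws independent signs $x_i$, with mean $\mu_i$ on $K$ and mean $q$ elsewhere. Note that $|q|\le12\tau\le1/2$. Given the answer $y$ and a set $B$ disjoint from $K$, define the *weight* and the *scores*
$$W=\prod_{i\in B}\frac{1+px_i}{1+qx_i},\qquad z_i=\begin{cases}yW\dfrac{x_i}{1+qx_i}&i\notin K\cup B,\\[1ex] 0&i\in K\cup B.\end{cases}$$
The distribution of the probe does not depend on $B$. An analyst can therefore change $B$ without starting a new round.

**Lemma 11.** *Condition on the past, and suppose that query $t$ is a probe of a fixed configuration $c$, scored with a fixed set $B$. Then $|z_i|\le2W$ and $\mathbb EW^2\le e^{2|B|\eta^2}$. Moreover, $\mathbb Ez_i=0$ for $i\notin I$, and*
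$$\eta\sum_{i\in I}\mathbb Ez_i=F_t(c^B)-F_t(c).$$

*Proof.* The first bound follows from $|q|\le1/2$. Given $q$, the factors of $W$ are independent, and each has second moment $1+(q-p)^2/(1-q^2)\le1+2\eta^2$. This gives the second bound.

Regard $F_t$ as a multilinear polynomial in the mean vector. Let $\nu(q)$ agree with $\mu$ on $K\cup B$ and equal $q$ elsewhere. Given $q$, the weight $W$ is the likelihood ratio of the product distribution with means $\nu(q)$ to the distribution of the probe. Also, $x_i/(1+qx_i)$ is the logarithmic derivative of $(1+qx_i)/2$ with respect to $q$. Hence, for $i\notin K\cup B$,
$$\mathbb E[z_i\mid q]=\partial_iF_t(\nu(q)).$$
This vanishes for $i\notin I$, and its sum over $i\notin K\cup B$ is $\frac{d}{dq}F_t(\nu(q))$. Integrating over $[p,p+\eta]$ proves the identity. ∎

### 4.2 The case of bounded depth

**Theorem 12.** *Let $n=n_{\rm dep}(r,m,\tau)$, $k=\lfloor r/2\rfloor$ and $\Lambda=\sqrt{8\ln(200Nm^2r)}$. Then*
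$$\sqrt m\le32\,n\tau\,(\Lambda+2)\log_2(2r)\cdot\exp(64n\tau^2/k^3).$$

*Proof.* Put $\ell=r-1$ and $u=n/k$. Note that $2k-1\le\ell\le2k$.

**The attack.** We maintain nested sets $\emptyset=K_0\subseteq K_1\subseteq\dots\subseteq K_\ell$, initially empty, and write $B_j=K_j\setminus K_{j-1}$. Going through $j=1,\dots,\ell$ in order, call $j$ *active* if $|B_j|\le u$ and fewer than $k$ smaller indices are active.

The current sets define configurations $c_1,\dots,c_r$. Let $c_1=c_{\rm init}$. Obtain $c_{j+1}$ from $c_j$ by freezing $B_j$ and then, if $j$ is active, raising. Thus $c_j$ depends only on $K_1,\dots,K_{j-1}$.

At each time $t$, we independently choose one of three actions.

* With probability $1/4$, submit a draw from $c_1$, in round 1.
* With probability $1/4$, submit a draw from $c_r$, in round $r$.
* With probability $1/2$, choose $j_t\in[\ell]$ uniformly and submit a probe of $c_{j_t}$, in round $j_t$.

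For a probe with $j_t$ active, compute the weight $W_t$ and scores $z_{t,i}$ using $B_{j_t}$. In every other case set them to zero. If query $t$ is not a probe, put $j_t=0$.

A *dyadic interval* is a set $\{a2^b+1,\dots,(a+1)2^b\}\subseteq[\ell]$ with integers $a,b\ge0$. For an interval of times $U$ and a dyadic interval $J$, define
$$Z_i(U,J)=\sum_{t\in U:\,j_t\in J}z_{t,i},\qquad V(U,J)=\sum_{t\in U:\,j_t\in J}W_t^2.$$
After step $t$, we apply the following rule to every $i$, every $U\subseteq[t]$ and every $J$:
$$\text{if }Z_i(U,J)>\Lambda\sqrt{V(U,J)},\text{ insert }i\text{ into }K_j\text{ for all }j\ge\max J.\tag{2}$$

By induction on time, $K_j$ depends only on the attack's coins and the answers in rounds at most $j$. A query in round $j$ depends only on the coins and on $K_1,\dots,K_{j-1}$. So the attack has depth $r$.

**Only sample points are inserted.** We analyze a *restricted execution*, which uses the same coins but applies (2) only to $i\in I$. In this execution, coordinates outside $I$ do not affect any answer, weight or configuration.

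Fix $i\notin I$ and condition on all the randomness except that used to draw coordinate $i$. The scores $z_{t,i}$ are then independent, have mean zero, and satisfy $|z_{t,i}|\le2W_t$. By Hoeffding's inequality, a given pair $(U,J)$ satisfies the condition in (2) with probability at most $e^{-\Lambda^2/8}$. There are at most $2Nm^2r$ triples $(i,U,J)$. Hence the real and restricted executions coincide with probability at least $0.99$. From now on we work in the restricted execution.

**The total score is large.** Since $|K_\ell|\le n$, fewer than $k$ of the sets $B_j$ have more than $u$ elements. As $\ell\ge2k-1$, exactly $k$ indices are active. So draws from $c_r$ are high tests. By Lemma 10, (1) and the preceding paragraph, all tests are answered correctly with probability at least $0.88$.

Let $\sigma_t$ be the correct answer if query $t$ is a test, and zero otherwise. The expected number of tests is $m/2$, and the expected number answered incorrectly is at most $0.12m$. Hence $\mathbb E\sum_t\sigma_ty_t\ge m/4$.

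Write $\Delta_t=F_t(c_r)-F_t(c_1)$, using the configurations at time $t$. Inactive indices leave the mean vector unchanged, so Lemma 11 telescopes over the active ones. We obtain
$$\mathbb E[\sigma_ty_t\mid\text{past}]=\frac{\Delta_t}{4},\qquad\mathbb E\Big[\sum_{i\in I}z_{t,i}\ \Big|\ \text{past}\Big]=\frac{\Delta_t}{2\ell\eta}.$$
Since $2\ell\eta\le32\tau$, it follows that
$$\mathbb E\sum_{i\in I}\sum_tz_{t,i}\ge\frac{m}{32\tau}.\tag{3}$$

**Each point has a small score.** Condition on the responder's coins and fix $i\in I$. Let $\lambda_t$ be the number of $j\in[\ell]$ with $i\notin K_j$ just before step $t$. This sequence is nonincreasing, and $z_{t,i}=0$ unless $j_t\in[\lambda_t]$.

The binary expansion of $\lambda_t$ partitions $[\lambda_t]$ into dyadic intervals, at most one of each length. The interval with parameters $a,b$ occurs exactly when $a$ is even and $\lfloor\lambda_t/2^b\rfloor=a+1$. By monotonicity, the times at which a given $J$ occurs form an interval $U_J$. Consequently,
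$$\sum_tz_{t,i}=\sum_JZ_i(U_J,J).$$

Suppose $U_J$ is nonempty, with last element $t$. Just before step $t$ we have $i\notin K_{\max J}$, so the condition in (2) fails for $(U_J\setminus\{t\},J)$. Step $t$ contributes to $Z_i(U_J,J)$ only if $j_t\in J$, and then by at most $2W_t\le2\sqrt{V(U_J,J)}$. Thus
$$Z_i(U_J,J)\le(\Lambda+2)\sqrt{V(U_J,J)}.$$

Now fix a length $2^b$. At time $t$, at most one interval of this length occurs, and the past determines it. The index $j_t$ falls in it with probability at most $2^b/\ell$. Lemma 11 therefore gives
$$\mathbb E\sum_{|J|=2^b}V(U_J,J)\le\frac{2^b}{\ell}\,me^{2u\eta^2}.$$
There are at most $\ell/2^b$ intervals of this length. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\sum_{|J|=2^b}\sqrt{V(U_J,J)}\le\sqrt m\,e^{u\eta^2}.$$

Sum over the at most $\log_2(2r)$ lengths and the at most $n$ points of $I$. The left side of (3) is then at most $n(\Lambda+2)\log_2(2r)\sqrt m\,e^{u\eta^2}$. Substituting $u\eta^2=64n\tau^2/k^3$ completes the proof. ∎

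**Corollary 13.** *Let $2\le r\le m$ and $\tau\le1/24$. For fixed $\gamma>0$ and $m\ge(r^6/\tau^2)^{1+\gamma}$,*
$$n_{\rm dep}=\Theta_\gamma(r^3\log m/\tau^2).$$
*Without this condition on $m$, $n_{\rm dep}$ equals $\min\{r^3/\tau^2,\ \sqrt m/\tau+1/\tau^2\}$ up to a factor $\mathrm{polylog}(m/\tau)$.*

*Proof.* The upper bounds are Theorems 7 and 5. They imply $n\le\mathrm{poly}(m/\tau)$, so $\Lambda=O(\sqrt{\log(m/\tau)})$. Put $\xi=n\tau^2/r^3$. Since $k\ge r/3$, Theorem 12 gives an absolute constant $C$ with
$$\frac{\tau\sqrt m}{r^3}\le C\,\xi e^{C\xi}\log^{3/2}(m/\tau).$$
Under the condition on $m$, the left side is at least $m^{\gamma/(2+2\gamma)}$, and $1/\tau\le m$. This forces $\xi=\Omega_\gamma(\log m)$.

In general, either $\xi\ge1$ or $n=\Omega(\sqrt m/(\tau\log^{3/2}(m/\tau)))$. Combining this with the standard $\Omega(1/\tau^2)$ lower bound for estimating one Bernoulli mean gives the second claim. ∎

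### 4.3 Extension to concurrent analysts

The preceding attack repeatedly passes new information from low rounds to high rounds. A single $r$-round analyst cannot do this. We instead use many analysts who advance at different times. Those who stay behind keep probing, and their results identify, in the analysis, an interval during which it was safe to advance.

**Theorem 14.** *Let $n=n_{\rm con}(r,m,\tau)$. For every integer $1\le k\le r/2$,*
$$m<10^5\,n^2N^2\,(r(n+2))^{6k}\exp\left(\frac{256\,n\tau^2}{rk^2}\right).$$

*Proof.* Put
$$u=2n/r,\qquad T=(r(n+2))^k,\qquad Q=\lceil4\cdot10^4\,n^2N^2T^5e^{2u\eta^2}\rceil.$$
Since $2u\eta^2=256n\tau^2/(rk^2)$, it suffices to derive a contradiction from $m\ge TQ$. We use only the first $TQ$ queries.

**The schedule.** Divide time into $T$ *epochs* of $Q$ queries each. Index them, in lexicographic order, by the strings
$$w=(h_1,s_1,\dots,h_k,s_k),\qquad h_j\in[r],\quad s_j\in[n+2].$$
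Identify a prefix with the interval of epochs extending it. A prefix ending in some $h_j$ is a *stage*, and a prefix ending in some $s_j$ is a *slot*. Each stage consists of $n+2$ slots. Each slot is either a single epoch or consists of $r$ stages.

Call a string or prefix *admissible* if $\sum_j(h_j-1)\le r-k-1$. There is one analyst for each admissible epoch, and one more who submits only low tests. Their number $A$ is at most $T$, since strings with $h_1=r$ are inadmissible. The owner of each query is chosen independently and uniformly from these $A$ analysts.

**The analysts.** Analyst $w$ starts with $c_{\rm init}$. For $j=1,\dots,k$, she visits the stages
$$v=(h_1,s_1,\dots,h_{j-1},s_{j-1},h),\qquad h=1,\dots,h_j,$$
in order. Throughout a visit she submits probes of her current configuration. She also maintains a set $B$, which is empty when the visit begins. The visit ends in one of two ways.

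* If $h<h_j$, she stays until the end of the stage and then freezes $B$.
* If $h=h_j$, she stays until the beginning of slot $(v,s_j)$. She then freezes $B$ and raises.

At the beginning of epoch $w$ she has raised exactly $k$ times. From then on she submits draws from her final configuration, which we call $c_w$.

The set $B$ is updated after each epoch of a visit, provided that $|B|\le u$. The analyst scores that epoch's probes using her current $B$, and computes
$$\widehat D_i=\frac AQ\sum_{t\text{ in the epoch, owned by her}}z_{t,i}.$$
She adds to $B$ every $i$ with $\widehat D_i>\theta$. The threshold $\theta$ is uniform in $[1/n,2/n]$, is drawn afresh after each epoch, and is common to all analysts.

Her configuration changes only between visits. She therefore uses at most $1+\sum_jh_j\le r$ rounds, and she reads only her own answers. So this is a concurrent $r$-round strategy.

**The analysts agree without communicating.** Consider an *ideal execution*, with the same coins, in which each analyst replaces $\widehat D_i$ by
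$$D_i=\frac1Q\sum_{t\text{ in the epoch}}\mathbb E[z_{t,i}\mid\text{past, and she owns query }t].$$
This quantity depends only on her configuration, her set $B$, and the functions $f_t$ of the epoch. It vanishes for $i\notin I$, so in the ideal execution all frozen sets and all sets $B$ lie in $I$. Moreover, analysts visiting the same stage have made the same earlier visits. By induction, they hold the same configuration and the same $B$ for as long as they remain there.

In the ideal execution, $\widehat D_i-D_i$ is an average of $Q$ martingale differences. By Lemma 11, each has second moment at most $4Ae^{2u\eta^2}$. The threshold is independent of $\widehat D_i$ and $D_i$, so it separates them with probability at most
$$n\,\mathbb E|\widehat D_i-D_i|\le2ne^{u\eta^2}\sqrt{A/Q}.$$
There are at most $TAN$ comparisons. By the choice of $Q$, the real and ideal executions coincide with probability at least $0.99$. From now on we work in the ideal execution.

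**Accuracy separates the initial and final configurations.** Every draw from a final configuration $c_w$ is a high test. By Lemma 10, (1) and the preceding paragraph, all tests are answered correctly with probability at least $0.88$.

Let $\bar F_w$ be the average of $F_t$ over epoch $w$. For admissible $w$, count the tests of analyst $w$ that are answered incorrectly in that epoch, and multiply by $A/Q$. The result differs from $(1-\bar F_w(c_w))/2$ by an average of martingale differences, and this average has second moment at most $A/Q$. The same holds for the low tests and $(1+\bar F_w(c_{\rm init}))/2$.

By Chebyshev's inequality, all these differences are at most $1/4$ in absolute value, except with probability $32TA/Q\le0.01$. So with probability at least $0.87$,
$$\bar F_w(c_w)-\bar F_w(c_{\rm init})\ge1\quad\text{for every admissible epoch }w.\tag{4}$$

**Some epoch violates (4).** Fix any ideal execution. We construct an admissible epoch one pair $(h_j,s_j)$ at a time. Given the pairs already chosen, examine the stages extending them, in order.

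If the current stage $v$ is admissible, then so is the epoch $(v,n+2,1,\dots,1)$. Its analyst stays in $v$ for the first $n+1$ slots. Let $B_v$ be her set at the end of those slots. If $|B_v|>u$, we *skip* this stage and examine the next one. Otherwise we select it.

The sets of the skipped stages are disjoint subsets of $I$, because each is frozen in every stage that we examine afterward. Each has more than $u$ elements. The total number of skips, over all $j$, is therefore less than $n/u=r/2\le r-k$. It follows that every stage we examine is admissible, and that a stage is selected for each $j$.

In a selected stage, the common set $B\subseteq I$ grows at most $n$ times. Choose one of the first $n+1$ slots in which no epoch enlarges it, and let $s_j$ be its index. Since $|B|\le u$, the update rule is applied after every epoch $w'$ of this slot. As nothing is added, $D_i\le2/n$ for every $i$. If $c$ is the configuration of the stage, Lemma 11 yields
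$$\bar F_{w'}(c^B)-\bar F_{w'}(c)=\eta\sum_{i\in I}D_i\le2\eta.\tag{5}$$
Here $c^B$ is exactly the configuration taken by the analysts who leave at the beginning of this slot.

The resulting epoch $w$ lies in all $k$ chosen slots. So (5), with $w'=w$, applies to each of the $k$ raises made by analyst $w$. Her other changes only freeze coordinates, and leave the mean vector unchanged. Summing, we get
$$\bar F_w(c_w)-\bar F_w(c_{\rm init})\le2k\eta=16\tau<1.$$
Thus (4) fails in every ideal execution, a contradiction. ∎

**Corollary 15.** *There is an absolute constant $C$ such that, for $r\ge2$, $\tau\le1/24$ and $m\ge(r/\tau)^C$,*
$$n_{\rm con}=\Omega\left(\frac{r\ln m}{\tau^2}\cdot\min\left\{r,\frac{\ln m}{G}\right\}^2\right),\qquad\text{where }G=\ln\left(\frac{r\ln m}{\tau}\right).$$

*Proof.* By Theorem 7, both $\ln n$ and $\ln N$ are $O(G)$. Taking logarithms in Theorem 14 gives an absolute constant $C_0$ with
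$$\ln m\le C_0kG+\frac{256\,n\tau^2}{rk^2}.$$
Choose $k=\lfloor\min\{r/2,\ \ln m/(2C_0G)\}\rfloor$, which is at least 1 when $C$ is large enough. Then $n\ge rk^2\ln m/(512\tau^2)$. ∎

**Remark 16.** The factor $O(G^2)=O(\log^2n)$ between Theorem 9 and Corollary 15 comes from how finely time is divided. The oracle halves an interval at each level, whereas the attack divides it into $r(n+2)$ parts. We do not know the exact order of $n_{\rm con}$ when $\log m$ is much smaller than $r\log(r/\tau)$.
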